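\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\loss}{\mathrm{loss}}

\title{Optimal Time--Energy Trade-offs for Deterministic Conflict Resolution with Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic conflict resolution on a channel shared by $n$ stations, at most $k$ of which hold a message. A time slot delivers all messages sent in it if there are at most $d$ of them, and none otherwise. The only feedback is an acknowledgment to the successful senders, who then stop. For $d<k\le n/2$ the optimal number of slots is known to be $\Theta((k/d)\log(n/k))$. We ask how much \emph{energy}, that is, how many transmissions by a single station, is needed in the worst case to finish within $t$ slots. For $d<k\le n/2$ and $C_0(k/d)\log(n/k)\le t<n/d$, where $C_0$ is an absolute constant, we prove that the answer is
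\[
\Theta\Big(\log_{d+1}\frac nk\cdot\ln\Big(1+\frac{\log k}{a}\Big)+\frac{\log(n/k)}{a}+\log_{d+1}k\Big),
\qquad a=\log\Big(2+\frac{td}{k\log(n/k)}\Big).
\]
Whenever the first term is of larger order than the other two, the energy is asymptotic to it, with constant exactly $1$. In particular, for fixed $d$ and $n\ge k^{1+\Omega(1)}$, finishing in time of the optimal order costs $(1+o(1))\log_{d+1}(n/k)\cdot\ln\log k$ transmissions as $k\to\infty$. The results are new already for the collision channel ($d=1$) of Koml\'os and Greenberg. The upper bound rests on an exact decay inequality for schedules built from lossless expanders. The lower bound constructs the active set backwards in time, by means of packings of sunflowers.
\end{abstract}

\section{Introduction}

Stations that share a channel must schedule their transmissions so that every message eventually gets through. Two resources are at stake: the time until the last message is delivered, and the number of transmissions that a station has to pay for. The second is often the scarcer one for devices that run on batteries. Receivers capable of multiple packet reception \cite{gvs} can decode several messages at once, and it is natural to ask what this capability saves in each of the two resources.

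We work in the model of De Bonis \cite{db}. There are $n$ stations with a common clock, and an unknown set of at most $k$ of them is \emph{active} at the start. If at most $d$ stations transmit in a slot, they all succeed, receive an acknowledgment, and become inactive. If more than $d$ transmit, there is a \emph{conflict} and they all remain active. Stations receive no other information. A \emph{conflict resolution algorithm} must let every active station succeed, whatever the active set. Its \emph{energy} is the largest number of transmissions made by one station, over all active sets.

All algorithms in this paper are deterministic. Up to its success a station has seen nothing but failures, so every such algorithm is non-adaptive. An algorithm using $t$ slots is described by a $t\times n$ Boolean matrix in which entry $(i,x)$ is $1$ if station $x$, when still active, transmits in slot $i$.

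The order of the optimal time is known. For $d=1$, Koml\'os and Greenberg \cite{kog} proved that $O(k+k\log(n/k))$ slots suffice. Simpler constructions concatenate selectors \cite{dgv,ko}, and matching lower bounds appear in \cite{cms,csurus}. De Bonis \cite{db} divided the upper bound by $d$ and gave a lower bound with a logarithmic loss. Zhang \cite{zhang} recently removed that loss: the optimal time is $\Theta((k/d)\log(n/k))$ for $d<k\le n/2$.

These results do not determine the energy. The round-robin schedule, with $d$ stations per slot, has energy $1$ but takes $\lceil n/d\rceil$ slots. In the fast schedule of \cite{db}, the expected number of $1$'s in a column is of order $\log(k/d)\log(n/d)$. The closest work that we know of is that of Gargano, Rescigno and Vaccaro \cite{grv}, who construct superimposed codes and selectors of prescribed column weight. The defining properties of those structures do not involve the order of the rows, which is what matters when successful stations withdraw. Energy has also been studied for randomized contention resolution \cite{bkpy,dks} and for deterministic leader election \cite{cdj}. We are not aware of an earlier tight time--energy trade-off for the present problem, even for $d=1$.

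\subsection{Our results}

We determine the optimal energy up to an absolute constant factor for every running time from a constant multiple of the optimum up to that of round robin. We also find the exact coefficient of its main term.

Both bounds are obtained through \emph{layered codes}, in which every station transmits once in each layer. For the upper bound we show that if a layered code is an expander that loses at most $v$ neighbours per station, then the number of active stations falls, in an amortized sense, by a factor $d+1$ every $v$ layers. The lower bounds on time in \cite{db,zhang} exhibit an active set on which no slot succeeds. Our main lower bound instead exploits the order of the slots. It starts from one station and works backwards in time, adding stations that keep the earlier choices in conflict.

The paper is organized as follows. Section~\ref{sec:defi} introduces layered codes and relates them to conflict resolution. Section~\ref{sec:bounds} contains the construction and the lower bounds. Two calculations are left to the Appendix. Throughout, $\log$ is the logarithm in base $2$. Our main results are the following.

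\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $d,k,n,t$ be integers with $1\le d<k\le n/2$ and $C_0\frac kd\log\frac nk\le t<\frac nd$, and put
\begin{gather*}
a=\log\Big(2+\frac{td}{k\log(n/k)}\Big),\\
F=\log_{d+1}\frac nk\cdot\ln\Big(1+\frac{\log k}a\Big),\qquad
E=\frac{\log(n/k)}a+\log_{d+1}k .
\end{gather*}
Let $w$ be the least energy of a conflict resolution algorithm that uses $t$ slots. Then
\begin{itemize}
\item[(i)] $w=\Theta(F+E)$, with absolute implied constants;
\item[(ii)] for every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that $|w-F|\le\varepsilon F+C_\varepsilon E$.
\end{itemize}
\end{theorem}

The parameter $a$ is essentially the logarithm of the factor by which $t$ exceeds the optimal time. For a given value of this factor, the capacity $d$ divides the time by $d$, but it divides the main term of the energy only by $\log(d+1)$. Part (ii) gives the following sharp statements.

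\begin{corollary}\label{cor:sharp}
Fix $d\ge1$ and let $k\to\infty$.
\begin{itemize}
\item[(i)] Fix $\delta>0$ and $C\ge C_0$, and let $n\ge k^{1+\delta}$. The least energy achievable in $\lceil C\frac kd\log\frac nk\rceil$ slots is
\[
(1+o(1))\log_{d+1}\frac nk\cdot\ln\log k .
\]
\item[(ii)] Fix $\gamma>0$ and let $\log n/\log k\to\infty$. The least number of slots achievable with energy at most $\gamma\log_{d+1}n$ is
\[
k^{\frac1{1-e^{-\gamma}}+o(1)}\log n .
\]
\end{itemize}
\end{corollary}

In the setting of (ii), therefore, logarithmic energy is incompatible with time $k^{1+o(1)}\log n$. For bounded energy and $k$ a power of $d+1$, our tools also give the following exact exponents.

\begin{theorem}\label{thm:fixed}
Fix positive integers $d,r,v$ and let $k=(d+1)^r$. As $n\to\infty$, the least number of slots achievable with energy at most $rv$ is $\Theta(n^{1/v})$.
\end{theorem}

\section{Combinatorial Structures}\label{sec:defi}

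We write $[m]=\{1,\dots,m\}$, identify the stations with $[n]$, and put $q=d+1$.

\begin{definition}
A $t\times n$ Boolean matrix is a \emph{KG $(k,d,n)$-code} of length $t$ if its schedule lets all active stations succeed whenever at most $k$ are active. Its \emph{weight} is the largest number of $1$'s in a column.
\end{definition}

An equivalent definition in terms of submatrices is given in \cite{db}. The energy of a code is at most its weight. Conversely, if the energy is $w$, then erasing all but the first $w$ ones of each column changes no execution with at most $k$ active stations. Hence the least energy achievable in $t$ slots is the least weight of a KG $(k,d,n)$-code of length $t$. Since zero rows may be added, this quantity does not increase with $t$.

\begin{definition}
A \emph{layered code} with $m$ buckets on a finite set $X$ is a sequence $H=(h_1,\dots,h_W)$ of maps $h_j:X\to[m]$, called \emph{layers}. We call $h_j(x)$ the \emph{bucket} of $x$ in layer $j$. For $A\subseteq X$, put $A_0=A$ and
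\[
A_j=\big\{x\in A_{j-1}:\ |\{y\in A_{j-1}:h_j(y)=h_j(x)\}|\ge q\big\}.
\]
The set of \emph{survivors} of $A$ is $H(A)=A_W$.
\end{definition}

A layered code on $[n]$ gives a matrix of length $Wm$ and weight $W$, with one row for each bucket of each layer, listed layer by layer. When $A$ is the active set, the stations left active by this matrix are those of $H(A)$. Clearly $A\subseteq A'$ implies $H(A)\subseteq H(A')$. Moreover, every bucket of layer $j\ge1$ that meets $A_j$ contains at least $q$ members of $A_j$, so
\begin{equation}\label{eq:buckets}
|h_j(A_j)|\le |A_j|/q .
\end{equation}

\begin{definition}
The \emph{loss} of a set $Y\subseteq X$ in a layered code $(h_1,\dots,h_W)$ is $\loss(Y)=\sum_{j=1}^W\big(|Y|-|h_j(Y)|\big)$.
\end{definition}

A bound on the loss of all small sets is the expansion property of lossless expanders \cite{crvw}. The next theorem turns it into a rate of decay for the number of survivors.

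\begin{theorem}\label{thm:decay}
Let $H$ be a layered code on $X$ with $W$ layers, let $A\subseteq X$, and let $r,v$ be positive integers.
\begin{itemize}
\item[(i)] If $W=(r+1)v$ and $\loss(Y)\le v|Y|$ for all $Y\subseteq A$, then $|H(A)|\le 2|A|/q^r$.
\item[(ii)] If $W=rv$, $|A|\le q^r$, and $\loss(Y)<v(|Y|-1)$ for all $Y\subseteq A$ with $|Y|\ge2$, then $H(A)=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\sigma_i=\sum_{j=i}^W|A_j|$ for $i\in[W]$. We estimate the contribution of layer $j$ to $\loss(A_i)$. If $j\ge i$, then $A_j\subseteq A_i$. The quantity $|Y|-|h_j(Y)|$ is monotone in $Y$, so by (\ref{eq:buckets}) the contribution is at least $(1-1/q)|A_j|$. If $j<i$, then $A_i\subseteq A_j$, and by (\ref{eq:buckets}) the contribution is at least $|A_i|-|A_j|/q$. Summing over all $j$ when $i=1$, and over $j\ge i-v$ when $v<i\le W$, we obtain
\begin{equation}\label{eq:decay}
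\loss(A_1)\ge\Big(1-\frac1q\Big)\sigma_1,\qquad
\loss(A_i)\ge v|A_i|+\sigma_i-\frac{\sigma_{i-v}}q .
\end{equation}

In case (i), these inequalities give $\sigma_1\le2v|A|$ and $\sigma_i\le\sigma_{i-v}/q$. Hence $v|A_W|\le\sigma_{rv+1}\le 2v|A|/q^r$.

In case (ii), suppose that $A_W\neq\emptyset$. Then $|A_i|\ge q$ for all $i$, so $\sigma_{(r-1)v+1}\ge qv$. By (\ref{eq:decay}) we have $\sigma_{i-v}\ge q(\sigma_i+v)$ for $v<i\le W$. Thus $\sigma_1\ge v(q+q^2+\dots+q^r)$, and $\loss(A_1)\ge v(q^r-1)\ge v(|A_1|-1)$. This contradicts the hypothesis.
\end{proof}

For lower bounds we measure how many stations are needed to keep a given set active.

\begin{definition}
The \emph{cost} of a set $S\subseteq X$ in a layered code $H$ is $c_H(S)=\min\{|A|:A\subseteq X,\ S\subseteq H(A)\}$, with $\min\emptyset=\infty$.
\end{definition}

We shall use the following consequences of the monotonicity of $A\mapsto H(A)$. The cost is monotone and subadditive in $S$. If $H$ consists of the layers of $H'$ followed by those of $H''$, then $c_{H'}(S)\le c_H(S)$, and
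\begin{equation}\label{eq:compose}
S\subseteq H''(U)\quad\Longrightarrow\quad c_H(S)\le c_{H'}(U).
\end{equation}

A KG code need not be layered, but it always gives rise to a layered code. Let $g_j(x)$ be the row of the $j$-th $1$ of column $x$, and let $g_j(x)=0$ if the column has fewer than $j$ ones. We regard the values of $g_j$ as buckets.

\begin{theorem}\label{thm:reduction}
Consider a KG $(k,d,n)$-code of weight $w$. Let $W\ge w$ and $X\subseteq[n]$, and let $H$ be the layered code $(g_1,\dots,g_W)$ on $X$. Then $c_H(\{x\})>k$ for every $x\in X$.
\end{theorem}

\begin{proof}
Run the KG code with active set $A\subseteq X$. We show by induction on $j$ that no station of $A_j$ succeeds in any of its first $j$ scheduled transmissions. Let $x\in A_j$. If $g_j(x)=0$, the induction hypothesis suffices. Otherwise, at least $q$ stations of $A_{j-1}$ have their $j$-th transmission in slot $g_j(x)$. They are all still active at that time, so the slot is a conflict. It follows that the stations of $H(A)$ never succeed, and so $H(A)=\emptyset$ whenever $|A|\le k$.
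\end{proof}

\section{Upper and lower bounds}\label{sec:bounds}

Unless stated otherwise, we assume that $1\le d<k\le n/2$ and write
\[
L=\log(n/k),\qquad K=\log k,\qquad D=\log q .
\]
For a length $t$, the quantities of Theorem~\ref{thm:main} are
\[
a=\log\Big(2+\frac{td}{kL}\Big),\qquad F=\frac LD\ln\Big(1+\frac Ka\Big),\qquad E=\frac La+\frac KD .
\]
Note that $L\ge1$, $a\ge1$, $K\ge D\ge1$ and $t\le2^akL/d$.

\paragraph{The construction.}
As in \cite{dgv,ko,db}, we concatenate phases, each of which reduces the number of active stations. We use two kinds of phase. The first needs few buckets. Its analysis is a variant of the usual union bound for list recovery of random codes (see \cite{gi} for this notion).

\begin{lemma}\label{lem:coarse}
Let $q\le s\le n/2$ and $\Lambda\ge2^9$ be reals, and put $v=\lceil6\log(30n/s)/\log\Lambda\rceil$. There is a layered code $H$ on $[n]$ with $v+1$ layers and $m=\lceil\Lambda s/q\rceil$ buckets such that $|H(A)|\le 3s/(2q)$ whenever $|A|\le s$.
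\end{lemma}

\begin{proof}
Choose all values $h_j(x)$ independently and uniformly. For a set $Y$ of size $y$ and a real $0<z\le\min\{y,m\}$,
\begin{equation}\label{eq:few}
\Pr\{|h_j(Y)|\le z\}\le\binom m{\lfloor z\rfloor}\Big(\frac{\lfloor z\rfloor}m\Big)^y\le e^y\Big(\frac zm\Big)^{y-z}.
\end{equation}
Suppose that $|A|\le s$ and that $Y=H(A)$ has size $y>3s/(2q)$. Then $2\le y\le s$. By (\ref{eq:buckets}), $|h_j(Y)|\le s/q$ for $j\le v$, and $|h_{v+1}(Y)|\le y/q$.

For a fixed $Y$ of this size, (\ref{eq:few}) bounds the probability of each of the first $v$ events by $e^y\Lambda^{-y/3}\le\Lambda^{-y/6}$. It bounds that of the last by $e^y(y/s)^{y(1-1/q)}\le(2ey/s)^y$, since $(s/y)^{1/q}\le q^{1/q}\le2$. There are at most $(en/y)^y$ sets of size $y$. So the probability that some $Y$ satisfies all $v+1$ conditions is at most
\[
\sum_{y\ge2}\Big(\frac{2e^2n}s\,\Lambda^{-v/6}\Big)^y\le\sum_{y\ge2}2^{-y}<1 .\qedhere
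\]
\end{proof}

The second kind of phase needs more buckets, but it reduces the active set at a nearly optimal rate per layer.

\begin{lemma}\label{lem:fine}
Let $r\ge1$ be an integer, let $1\le s\le n$ and $\Lambda\ge2$ be reals, and put $v=\lceil\log(6n/s)/\log\Lambda\rceil$. There is a layered code $H$ on $[n]$ with $(r+1)v$ layers and $m=\lceil e(r+1)\Lambda s\rceil$ buckets such that $|H(A)|\le s/q^{r-1}$ whenever $|A|\le s$.
\end{lemma}

\begin{proof}
Choose the layers at random as before, and fix a set $Y$ of size $y$ with $2\le y\le s$. Reveal the values $h_j(x)$, $x\in Y$, one at a time. The loss of $Y$ is the number of values that repeat an earlier value of the same layer. Each value does so with conditional probability at most $y/m$. Therefore
\[
\Pr\{\loss(Y)\ge vy\}\le\binom{(r+1)vy}{vy}\Big(\frac ym\Big)^{vy}\le\Big(\frac y{\Lambda s}\Big)^{vy}\le\Big(\frac y{6n}\Big)^y .
\]
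Since $\sum_{y\ge2}(e/6)^y<1$ and singletons have no loss, some code has $\loss(Y)\le v|Y|$ for all $|Y|\le s$. Now apply Theorem~\ref{thm:decay}(i) and $q\ge2$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that, for every $t\ge C_0kL/d$ and every integer $r\ge20$, there is a KG $(k,d,n)$-code of length $t$ and weight at most $\frac{r+1}{r-2}F+O(rE)$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $C_1\ge2^9$ be a large absolute constant and put $C_0=C_1^2$. The code has two stages.

The first stage consists of the codes of Lemma~\ref{lem:coarse} with parameters
\[
s_i=k(2q/3)^{-i},\qquad\Lambda_i=2^aq^{i/5}/C_1 ,
\]
for those $i=0,1,\dots,5r-1$ that satisfy $s_i\ge q$. Here $\Lambda_i\ge2^9$ because $2^a\ge C_1^2$. Since $2q/3\ge q^{2/5}$, the number of stations active after this stage is at most $\max\{d,kq^{-2r}\}$.

The second stage consists of the codes of Lemma~\ref{lem:fine} with parameters
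\[
s'_j=kq^{-2r-(r-1)j},\qquad\Lambda'_j=2^aq^{(r-2)(j+1)},
\]
for those $j=0,1,\dots$ that satisfy $s'_j\ge q$. After it at most $d$ stations are active, and they succeed in a final row of $1$'s. The theorem now follows from the next claim, which is proved in the Appendix.
\end{proof}

\begin{claim}\label{cl:upper}
If $C_1$ is large enough, each stage has length at most $t/3$. The first stage has weight $O(rE)$, and the second has weight at most $\frac{r+1}{r-2}F+9K/D$.
\end{claim}

\paragraph{Three elementary lower bounds.}
We need the following result of Zhang \cite[Corollary 3]{zhang}: there is an absolute constant $c>0$ such that, for $1\le d<k\le n$, every KG $(k,d,n)$-code has length at least $c(k/d)(1+\lfloor\log(n/k)\rfloor)$. It is used only in part (ii) of the next theorem. We also need a numerical fact. For $z\ge1$ and $y>0$,
\begin{equation}\label{eq:num}
y\le\log\big(e(1+2^zy)\big)\quad\Longrightarrow\quad y\le z+\log z+6 .
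\end{equation}
Indeed, if $y\ge1$, the hypothesis gives $y\le z+\frac52+\log y$. As $\log y\le(y+1)/2$, we get $y\le8z$, and hence $\log y\le\log z+3$.

\begin{theorem}\label{thm:easy}
Consider a KG $(k,d,n)$-code of length $t$ and weight $w$.
\begin{itemize}
\item[(i)] If $t<n/d$, then $w>K/D$.
\item[(ii)] $w=\Omega(L/a)$.
\item[(iii)] If $r,v$ are positive integers with $q^r\le k$ and $w\le rv$, then $n\le dr\binom{t+v}v$. Consequently,
\begin{equation}\label{eq:twins}
w\ge\frac{KL}{D\,(a+K+\log(a+K)+6)}-E .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) We scan the rows in order and maintain a set $U$ of stations, initially $[n]$. For each $x\in U$ we keep a set $B_x$, initially $\{x\}$, such that $x$ is still active after the scanned rows whenever the initial active set contains $B_x$.

Let $T$ be the set of stations of $U$ with a $1$ in the next row. If $|T|\le d$, remove $T$ from $U$. Otherwise, remove from $U$ the $d$ stations $y\in T$ with the smallest sets $B_y$, and add these $d$ sets to $B_x$ for every other $x\in T$. This preserves the required property and multiplies $|B_x|$ by at most $q$. At the end $|U|\ge n-dt>0$, and each $x\in U$ satisfies $k<|B_x|\le q^w$.

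(ii) Split the rows into $P=\lceil t/u\rceil\le2^{a+1}L$ segments of at most $u=\lceil k/d\rceil$ rows. Classify the columns according to the set of segments in which they have a $1$. There are at most $\binom{P+w}w\le(e(1+P/w))^w$ classes. If this bound is at least $2^{L/2}$, then (\ref{eq:num}) with $y=L/(2w)$ and $z=a+2$ gives $w=\Omega(L/a)$. Otherwise some class has at least $k2^{L/2}$ columns. They form a KG code with at most $uw$ nonzero rows, and Zhang's bound gives $w\ge cL/4$.

(iii) Split $(g_1,\dots,g_{rv})$ into $r$ intervals of $v$ consecutive layers. For each interval, partition the stations into classes according to their values on it. These values are determined by a set of at most $v$ rows, so each interval has at most $\binom{t+v}v$ classes. As long as some class has between $1$ and $d$ remaining stations, delete them. At most $dr\binom{t+v}v$ stations are deleted.

Suppose that a station $x$ remains. Start from $\{x\}$ and go through the intervals from the last to the first. At each interval add, for every station chosen so far, $d$ other remaining stations of its class. By (\ref{eq:compose}), $\{x\}$ has cost at most $q^r\le k$, contrary to Theorem~\ref{thm:reduction}. This proves the bound on $n$.

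Now take $r=\lfloor K/D\rfloor$ and $v=\lceil w/r\rceil$. Since $dr\le q^r\le k$, we have $2^L\le(e(1+t/v))^v$. As $t\le2^{a+K}L$, we can apply (\ref{eq:num}) with $y=L/v$ and $z=a+K$. It gives $v\ge L/(z+\log z+6)$, and (\ref{eq:twins}) follows from $w\ge r(v-1)\ge(K/D-1)v-K/D$.
\end{proof}

\paragraph{The main lower bound.}
The proof of (iii) gives every station $d$ twins. It keeps a set active for about $L/(a+K)$ layers at the price of multiplying its size by $q$. We want to do the same for about $L/\log(m/s)$ layers, where $s$ is the current size of the set and $m$ is the number of buckets. For this we look for twins of the whole set, that is, for other sets that occupy the same buckets. Sets with equal sums or unions are a standard tool for locally thin codes \cite{afk,csurus,zhang}. The difficulty here is that the twins need twins of their own in earlier layers, and a particular set may have none.

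We overcome this in two steps. Lemma~\ref{lem:packing} shows that a \emph{random} transversal of large disjoint sets has twins apart from a small part, and that these twins are again equidistributed. Lemma~\ref{lem:rec} reduces an arbitrary set to such transversals and treats the small part recursively.

We use the spread lemma, which originates in the work of Alweiss, Lovett, Wu and Zhang \cite{alwz}. A nonempty family $\mathcal F$ of sets is \emph{$\kappa$-spread} if every set $Z$ is contained in at most $\kappa^{-|Z|}|\mathcal F|$ of its members.

\begin{theorem}[\cite{fknp}; see also \cite{bcw}]\label{thm:spread}
There is an absolute constant $C_2\ge1$ such that, for all integers $q,m\ge2$, every $(C_2q\log m)$-spread family of nonempty sets of size at most $m$ has $q$ pairwise disjoint members.
\end{theorem}

To obtain this form, note that by \cite[Theorem 1.1]{fknp} a random set containing each point independently with probability $1/(2q)$ contains a member of the family with probability at least $1/2$. In a random partition of the ground set into $2q$ parts, the expected number of parts that contain a member is thus at least $q$.

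In the next three lemmas, layered codes have $m\ge2$ buckets and $\kappa=C_2q\log m$. The \emph{profile} of a set records how many of its elements lie in each bucket of each layer. A \emph{transversal} of disjoint sets $X_1,\dots,X_b$ consists of one element from each. A \emph{sunflower} with \emph{kernel} $Z$ is a family of $q$ sets $B_1,\dots,B_q\supseteq Z$ whose \emph{petals} $B_i\setminus Z$ are nonempty and pairwise disjoint.

\begin{lemma}\label{lem:packing}
Let $J$ be a layered code on $X$ with at most $v$ layers. Let $X_1,\dots,X_b\subseteq X$ be disjoint sets of size $N$, and let $\Omega$ be the family of their transversals. Suppose that $0<u<b\le m$, $0<\delta\le1$, and
\[
N\ge8\kappa\delta^{-2}Q^{v+1},\qquad\text{where }Q=e(1+m/u).
\]
Then all but at most $\delta|\Omega|$ members of $\Omega$ can be partitioned into sunflowers, each of which has a kernel of size at most $u$ and petals with equal profiles.
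\end{lemma}

\begin{proof}
Call a subset $Z$ of a transversal a \emph{partial transversal}. Its \emph{type} consists of its profile and the set of indices $i$ for which $Z$ meets $X_i$. The number of types of size $z>u$ is at most
\[
\binom bz\binom{m+z-1}z^v\le Q^{z(v+1)} .
\]
Put $\beta=2\kappa/\delta$. Call a partial transversal of size $z>u$ \emph{rare} if at most $\beta^z$ partial transversals have its type. A partial transversal of size $z$ lies in a fraction $N^{-z}$ of the members of $\Omega$. So the fraction of members with a rare subset is at most
\[
\sum_{z\ge1}\big(\beta Q^{v+1}/N\big)^z\le\sum_{z\ge1}(\delta/4)^z\le\delta/2 .
\]

Let $\Omega'$ be the family of all members of $\Omega$ with a given profile. It suffices to show that a sunflower with kernel of size at most $u$ can be found in every family $\mathcal R\subseteq\Omega'$ that has more than $\delta|\Omega'|/2$ members, none of them with a rare subset. The petals of such a sunflower have equal profiles. We may then remove sunflowers one by one from each $\Omega'$.

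Choose $Z$ maximal under inclusion among the sets contained in at least $\kappa^{-|Z|}|\mathcal R|$ members of $\mathcal R$; the empty set is one such set. Suppose that $z=|Z|>u$. Since $Z$ is not rare, more than $\beta^z$ partial transversals have its type. Replacing $Z$ by any of them preserves profiles, so they all lie in the same number of members of $\Omega'$. No transversal contains two of them. Hence the number of members of $\Omega'$ containing $Z$ is less than
\[
\beta^{-z}|\Omega'|\le\kappa^{-z}\delta|\Omega'|/2<\kappa^{-z}|\mathcal R|,
\]
a contradiction. Thus $|Z|\le u<b$. The sets $B\setminus Z$ with $Z\subseteq B\in\mathcal R$ are nonempty, and by the maximality of $Z$ they form a $\kappa$-spread family. Theorem~\ref{thm:spread} supplies the petals.
\end{proof}

For positive integers $R$ and $N$, say that a layered code $H$ on $X$ is \emph{$(R,N)$-rich} if its layers can be partitioned into $R$ groups with the following property: for each group and each $x\in X$, at least $qN$ elements of $X$ agree with $x$ in all layers of the group. For such a code and a real $s\ge0$, put
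\[
\varphi(s)=\max\{c_H(S):S\subseteq X,\ |S|\le s\}.
\]
This is finite, since $H(X)=X$.

\begin{lemma}\label{lem:rec}
Let $r,v$ be positive integers, let $H$ be an $(R,N)$-rich layered code with at most $rv$ layers, and put $G=Rq^{r+1}$. If $0<s\le m$, $u>0$ and
\begin{equation}\label{eq:N}
N\ge32\kappa G^2\big(e(1+m/u)\big)^{v+1},
\end{equation}
then $\varphi(s)\le3G(s+\varphi(u))$.
\end{lemma}

\begin{proof}
Put $\delta=1/(2G)$ and $\mu=q^r(s+\varphi(u)+\delta\varphi(s))$. We first show that any $b\le s$ disjoint $N$-subsets of $X$ have a transversal of cost at most $\mu$.

This is clear if $b\le u$, so let $b>u$. Split $H$ into consecutive, possibly empty, intervals $J_1,\dots,J_r$ of at most $v$ layers. Let $c_i$ denote the cost in the code formed by $J_1,\dots,J_i$, and let $\mu_i$ be the average of $c_i(B)$ over all transversals $B$. Thus $\mu_0=b$.

Apply Lemma~\ref{lem:packing} to $J_i$. Let $B_1,\dots,B_q$ be one of the resulting sunflowers, with kernel $Z$, and let $U$ be the union of its petals. Every bucket of $J_i$ that meets one petal meets all $q$ of them, so $J_i(U)=U$. By (\ref{eq:compose}), $c_i(U)\le c_{i-1}(U)$. Also $c_i(Z)\le c_H(Z)\le\varphi(u)$. Each member $B$ of the sunflower therefore satisfies
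\[
c_i(B)\le c_i(U)+c_i(Z)\le\sum_{l=1}^qc_{i-1}(B_l)+\varphi(u).
\]
A transversal that lies in no sunflower satisfies $c_i(B)\le\varphi(s)$. Since no transversal lies in two sunflowers, averaging gives
\[
\mu_i\le q\mu_{i-1}+\varphi(u)+\delta\varphi(s).
\]
Hence $\mu_r\le\mu$, as required.

Now let $S\subseteq X$ be arbitrary with $|S|\le s$. Fix one of the $R$ groups of layers. Agreement on this group partitions $X$ into classes of size at least $qN$, and at most $s$ of them meet $S$. In each of these classes choose $q$ disjoint $N$-subsets, labelled $1,\dots,q$. For each label, the subsets with that label have a transversal $B$ of cost at most $\mu$. Choose a set of size at most $\mu$ whose survivors include $B$.

Do this for every group, and let $A$ be the union of $S$ and the $qR$ chosen sets. All the chosen transversals lie in $H(A)$. In every layer, each $x\in S$ therefore has $q$ distinct members of $H(A)$ in its bucket, and so $S\subseteq H(A)$. We conclude that
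\[
\varphi(s)\le s+qR\mu=s+G(s+\varphi(u))+\varphi(s)/2 .
\]
The lemma follows because $\varphi(s)$ is finite and $G\ge2$.
\end{proof}

We now solve this recurrence. The number of layers allowed in the next lemma does not depend on the size of the set to be kept active.

\begin{lemma}\label{lem:epoch}
Let $0<\eta\le1/20$ and $\nu>0$. Let $H$ be an $(R,N)$-rich layered code with $N\ge2^\nu$ and with $W\le(1-6\eta)\eta^2\nu/D$ layers. If
\begin{equation}\label{eq:range}
\eta^{-3}\big(2D+\log(6R\kappa)\big)\le\lambda\le\eta\nu,
\end{equation}
then $\varphi(m2^{-\lambda})\le m2^{-(1-\eta^2)\lambda}$.
\end{lemma}

\begin{proof}
Going through the layers backwards and giving each chosen element $d$ others from its bucket shows that $\varphi(s)\le q^Ws\le2^{\eta^2\nu}s$ for all $s$. Consequently
\begin{equation}\label{eq:base}
\varphi(m2^{-\lambda'})\le m2^{-(1-\eta)\lambda'}\qquad\text{for all }\lambda'>\eta\nu .
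\end{equation}

We use induction on the least $i$ for which $\lambda/(1-\eta)^i>\eta\nu$. Put $\lambda'=\lambda/(1-\eta)$, $s=m2^{-\lambda}$ and $u=m2^{-\lambda'}$. Either (\ref{eq:base}) or the induction hypothesis applies to $\lambda'$, and in both cases $\varphi(u)\le m2^{-(1-\eta)\lambda'}=s$. Take
\[
r=\Big\lceil\frac{(1-\eta)\eta^2\lambda}D\Big\rceil,\qquad v=\Big\lceil\frac{(1-5\eta)\nu}\lambda\Big\rceil,\qquad G=Rq^{r+1}.
\]
Then $rv\ge W$. By (\ref{eq:range}),
\[
\log(6\kappa G)\le\log(6R\kappa)+2D+(1-\eta)\eta^2\lambda\le\eta^2\lambda .
\]
In particular, $32\kappa G^2\le2^{2\eta^2\lambda}\le2^{\eta\nu}$. Again by (\ref{eq:range}),
\[
\log\big(e(1+m/u)\big)\le\lambda'+3\le(1+2\eta)\lambda,\qquad
(v+1)\lambda\le(1-5\eta)\nu+2\lambda\le(1-3\eta)\nu .
\]
So $(e(1+m/u))^{v+1}\le2^{(1-\eta)\nu}$, and (\ref{eq:N}) holds. Lemma~\ref{lem:rec} gives $\varphi(s)\le6Gs\le2^{\eta^2\lambda}s$.
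\end{proof}

It remains to find rich codes inside an arbitrary KG code and to iterate Lemma~\ref{lem:epoch}.

\begin{theorem}\label{thm:lower}
Let $0<\eta\le1/20$. Suppose that $K$ is sufficiently large in terms of $\eta$ and that $a\le K/\eta$. Put
\[
\lambda_0=a+5\eta^{-3}(D+\log K),\qquad\lambda_1=\min\{K+a,\ \eta L/2\}.
\]
Then every KG $(k,d,n)$-code of length $t$ has weight
\[
w\ge(1-11\eta)\frac LD\ln\frac{\lambda_1}{\lambda_0}-\eta^2\frac LD .
\]
\end{theorem}

\begin{proof}
We may assume that $\lambda_1>\lambda_0$, so that $\eta L>2\lambda_0$. Since $\lambda_1/\lambda_0\le1+K$, we may also assume that $w\le LK$. Put
\[
m=\lceil2^akK\rceil,\qquad\nu=(1-3\eta)L,\qquad N=\lceil2^\nu\rceil,\qquad W=\lfloor(1-6\eta)\eta^2\nu/D\rfloor .
\]
Then $K+a\le\log m\le K^2$. Since $\eta^3L/D\ge1$, we have $(1-10\eta)\eta^2L/D\le W\le\eta^2L/D$. Let $p$ be the largest integer with $(1-\eta^2)^p\lambda_1\ge\lambda_0$. It satisfies
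\[
(1-\eta^2)\eta^{-2}\ln(\lambda_1/\lambda_0)-1\le p\le\eta^{-2}\ln(1+K)\le K .
\]
It is therefore enough to prove that $w>pW$. Suppose that $w\le pW$.

\emph{Step 1: few buckets per layer.} Split the rows into $P=\lceil L/K\rceil$ segments of at most $\lceil t/P\rceil\le m$ consecutive rows. Classify the columns according to their numbers of $1$'s in the $P$ segments. The number of classes is at most
\[
\binom{w+P}P\le\big(e(1+K^2)\big)^P\le2^{3(L/K+1)\log K}\le2^{\eta L}.
\]
So some class $X_0$ has at least $k2^{(1-\eta)L}$ stations. On $X_0$, each map $g_j$ either vanishes identically or takes its values in a single segment. Thus $(g_1,\dots,g_{pW})$ is a layered code on $X_0$ with $m$ buckets. Split it into $p$ \emph{epochs} of $W$ consecutive layers.

\emph{Step 2: making the epochs rich.} Split each epoch into $R=\lceil W/\ell\rceil$ groups of at most $\ell=1+\lfloor\eta L/\log m\rfloor$ layers. Since $\ell\ge\eta L/K^2$ and $W\le\eta^2L$, we have $R\le K^2$. Agreement on a group partitions $X_0$ into at most $m^\ell\le m2^{\eta L}$ classes, and there are $pR\le K^3$ groups.

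As long as some class has between $1$ and $qN-1$ remaining stations, delete them. The number of deleted stations is less than
\[
qNK^3m2^{\eta L}\le k2^{(1-2\eta)L}\cdot\frac{2qK^3m}k\le k2^{(1-\eta)L},
\]
because $\log(2qK^3m/k)\le a+D+4\log K+2\le\lambda_0\le\eta L$. So a nonempty set $X$ remains, and every epoch is $(R,N)$-rich on $X$.

\emph{Step 3: going backwards.} We have $\log(6R\kappa)\le D+5\log K$ and $\lambda_1\le\eta\nu$. Hence every $\lambda\in[\lambda_0,\lambda_1]$ satisfies (\ref{eq:range}). Take $x\in X$ and put $S_0=\{x\}$, so that $|S_0|\le m2^{-\lambda_1}$. For $i=0,\dots,p-1$ in turn, apply Lemma~\ref{lem:epoch} to epoch $p-i$ with $\lambda=(1-\eta^2)^i\lambda_1$. It gives a set $S_{i+1}\subseteq X$ whose survivors in that epoch include $S_i$, with
\[
|S_{i+1}|\le m2^{-(1-\eta^2)^{i+1}\lambda_1}.
\]
By monotonicity, $x$ survives all $p$ epochs when the initial set is $S_p$. But $|S_p|\le m2^{-\lambda_0}\le k$, contrary to Theorem~\ref{thm:reduction}.
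\end{proof}

The following claim combines Theorem~\ref{thm:lower} with (\ref{eq:twins}). The calculation is given in the Appendix.

\begin{claim}\label{cl:lower}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every KG $(k,d,n)$-code of length $t$ has weight at least $(1-\varepsilon)F-C_\varepsilon E$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) follows from Claim~\ref{cl:lower} and from Theorem~\ref{thm:upper} with $r\ge\max\{20,2+3/\varepsilon\}$. Taking $\varepsilon=1/2$ gives $w=O(F+E)$ and $F=O(w+E)$. Parts (i) and (ii) of Theorem~\ref{thm:easy} give $E=O(w)$, which completes the proof of (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
In (i) we have $t<n/d$ for large $k$, $a=O(1)$ and $K\le L/\delta$. So $F=(1+o(1))(L/D)\ln K$ and $E=O(L)=o(F)$.

For (ii), fix $\alpha>0$ and let $t=\lceil k^{1+\alpha}L\rceil$. Theorem~\ref{thm:main} applies for large $k$, with $a=(\alpha+o(1))K$, $E=o(L)$ and $L=(1-o(1))\log n$. The least energy is therefore $(\ln(1+1/\alpha)+o(1))\log_{d+1}n$. The decreasing function $\ln(1+1/\alpha)$ equals $\gamma$ when $1+\alpha=1/(1-e^{-\gamma})$. Since the least energy is monotone in $t$, the statement follows.
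\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The lower bound is Theorem~\ref{thm:easy}(iii). For the upper bound, take a random layered code on $2n$ stations with $rv$ layers and $m=\lceil Cn^{1/v}\rceil$ buckets. Call a set $Y$ \emph{bad} if $2\le|Y|\le k$ and $\loss(Y)\ge v(|Y|-1)$. As in Lemma~\ref{lem:fine}, the expected number of bad sets is at most
\[
\sum_{y=2}^k(2n)^y\,2^{rvy}\Big(\frac km\Big)^{v(y-1)}\le2n\sum_{y=2}^k2^{rvy}\Big(\frac{2k^v}{C^v}\Big)^{y-1}.
\]
This is at most $n$ if $C$ is large in terms of $d,r,v$. Choose a code with at most $n$ bad sets and delete one station from each. By Theorem~\ref{thm:decay}(ii), any $n$ of the remaining stations give a KG $(k,d,n)$-code of length $rvm$ and weight $rv$.
\end{proof}

\section{Conclusions}

For $d<k\le n/2$, we have determined the order of the energy needed for deterministic conflict resolution with acknowledgments, for all running times from a constant multiple of the optimum up to that of round robin. We have also determined the coefficient of the main term $F$. The leading constant remains open when $F$ does not dominate $E$. Our codes are obtained by the probabilistic method, and it would be interesting to match them by explicit constructions. Another question is how the trade-off changes if a station may also listen to the channel, at the same cost as a transmission.

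\section*{Appendix}

\subsection*{Proof of Claim~\ref{cl:upper}}

Since $td/(kL)\ge C_0\ge2$, we have
\begin{equation}\label{eq:t}
t\ge2^{a-1}kL/q .
\end{equation}

Consider phase $i$ of the first stage. We have $\log\Lambda_i\ge a/2+iD/5$ and $\log(30n/s_i)\le L+5+iD$. The number of its layers is therefore at most
\[
\frac{6(L+5+iD)}{a/2+iD/5}+2=O(L/a+1),
\]
which is both $O(E)$ and $O(L)$, with absolute constants independent of $C_1$. The stage has at most $5r$ phases, so its weight is $O(rE)$. Each layer of phase $i$ has at most $2\Lambda_is_i/q\le2^{a+1}kq^{-i/5}/(C_1q)$ buckets. Summing over $i$ and using (\ref{eq:t}), we find that the stage has length $O(t/C_1)$. This is at most $t/3$ for large $C_1$.

Phase $j$ of the second stage has $(r+1)v_j$ layers, where
\[
v_j\le\frac{L+3+(2r+(r-1)j)D}{a+(r-2)(j+1)D}+1\le\frac L{a+(r-2)(j+1)D}+7\le8L .
\]
Each layer has at most $2e(r+1)\Lambda'_js'_j=2e(r+1)2^akq^{-r-2-j}$ buckets. By (\ref{eq:t}), the stage has length at most
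\[
32e(r+1)^2q^{-r-1}\cdot2^akL/q\le32e(r+1)^22^{-r}\,t\le t/3
\]
for $r\ge20$. If the stage has $J$ phases, the condition $s'_j\ge q$ gives $(r-2)JD\le K$. Comparing the sum with an integral, we bound the weight by
\[
(r+1)\sum_{j=1}^J\Big(\frac L{a+(r-2)jD}+7\Big)\le\frac{r+1}{r-2}\cdot\frac LD\ln\Big(1+\frac Ka\Big)+\frac{9K}D .
\]

\subsection*{Proof of Claim~\ref{cl:lower}}

We may assume that $\varepsilon\le1/2$. Put $\eta=\varepsilon/14$. We always have $F\le KL/(aD)\le KE$, so the claim is trivial when $K$ is bounded in terms of $\eta$. Assume from now on that $K$ is large.

Suppose first that $a>K/\eta$. Then $a+K+\log(a+K)+6\le(1+2\eta)a$, and (\ref{eq:twins}) gives
\[
w\ge(1-2\eta)\frac{KL}{aD}-E\ge(1-2\eta)F-E .
\]

Now suppose that $a\le K/\eta$, and put $\Gamma=5\eta^{-3}$. With the notation of Theorem~\ref{thm:lower},
\[
F-\frac LD\ln\frac{\lambda_1}{\lambda_0}\le\frac LD\Big[\ln\frac{K+a}{\lambda_1}+\ln\Big(1+\frac{\Gamma D}a\Big)+\ln\Big(1+\frac{\Gamma\log K}a\Big)\Big].
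\]
The first logarithm is at most $2(K+a)/(\eta L)\le4K/(\eta^2L)$. The second is at most $\Gamma D/a$. The third is at most $\eta\ln(1+K/a)$ for large $K$, as the following two cases show.
\begin{itemize}
\item If $a\le\sqrt K$, it is at most $\ln(1+\Gamma\log K)$, whereas $\ln(1+K/a)\ge\frac12\ln K$.
\item If $a>\sqrt K$, it is at most $\Gamma\log K/\sqrt K$, whereas $\ln(1+K/a)\ge\ln(1+\eta)\ge\eta/2$.
\end{itemize}
Therefore $(L/D)\ln(\lambda_1/\lambda_0)\ge(1-\eta)F-\Gamma E$. The bound $\ln(1+K/a)\ge\eta/2$ also gives $\eta^2L/D\le2\eta F$. Theorem~\ref{thm:lower} now yields $w\ge(1-14\eta)F-\Gamma E$, as claimed.

\end{document}
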